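# Exact canonical distributions in group sequential designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical values of a group sequential design are computed as if the test statistics were a standardized Brownian motion observed at the data looks. In nonparametric models this canonical distribution holds only asymptotically. We show that it can be made to hold exactly. We construct randomized statistics, computed from the data available at each look, that have the canonical distribution for every martingale difference sequence with a known bound, every sample size $n$ and every number of looks $K$. For independent and identically distributed data, their mean squared distance from the standardized partial sums is at most $\min(K,n^{1/3})$, up to logarithmic factors. For skewed data and equally spaced looks this order cannot be improved, even if the distribution is known. Thus the optimal rate at which a skewed random walk can be turned into a Brownian motion without looking ahead is $n^{1/6}$. As a consequence, every $\alpha$-spending design can be carried out exactly, with no loss of asymptotic local power, for equal means of bounded outcomes, for arbitrary exchangeable outcomes and for the nonparametric Behrens–Fisher problem.

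## 1 Introduction

A group sequential trial is analysed several times while its data accumulate. Its efficacy and futility boundaries are derived from one multivariate normal law, the canonical joint distribution (Lan and DeMets, 1983; Jennison and Turnbull, 1999). The usual statistics follow this law only in the limit, so the Type I error rate of the trial differs from the planned one.

Xu et al. (2024) addressed this problem with a stage-wise studentized permutation test, following Janssen (1997) and Chung and Romano (2013). They proved asymptotic validity for a fixed number of looks, and they raised the concern that the normal approximation may deteriorate as looks are added. Their simulations also show that permuting does not remove the error in unbalanced heteroscedastic designs. In a vaccine efficacy setting, Li et al. (2026) report an error rate of 0.068 at nominal level 0.025 for a test of this type. For a single analysis, prepivoting reduces the order of the error (Fogarty, 2021), but does not remove it.

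Finite sample guarantees require some restriction on the tails (Bahadur and Savage, 1956). For bounded data and a single analysis, valid and asymptotically efficient procedures were given by Romano and Wolf (2000) and, under martingale dependence, by Martinez-Taboada and Ramdas (2026). Ramdas and Martinez-Taboada (2026) treat unbounded data with a known moment bound and also construct confidence sequences. These results bound particular error probabilities. They do not provide the joint law on which a group sequential design is built.

An exact Brownian motion close to the partial sums is the subject of strong approximation. The Skorokhod embedding has an error of order $n^{1/4}$, up to logarithms (Strassen, 1967; Kiefer, 1969), and Komlós et al. (1975) achieve order $\log n$. Neither can be used to monitor a trial. Both depend on the unknown distribution, and in both the Brownian motion at a given time depends on later observations.

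In this paper, we ask whether the canonical distribution can be obtained exactly without these two defects, and how the cost depends on the number of looks. It can, and the cost is $\min(K,n^{1/3})$ observations, up to logarithmic factors. It grows linearly with the number of looks up to $n^{1/3}$ and then stops growing. To our knowledge, neither the upper nor the lower bound of order $n^{1/3}$ was available, even for a known distribution.

Section 2 fixes the notation. Section 3 gives the construction and the main theorems, and Section 4 applies them to two-arm trials. Section 5 contains concluding remarks. The proofs are collected in the supplementary material.

## 2 Classical group sequential designs

Patients arrive in independent blocks. Each block contains $a_1$ independent observations from the treatment distribution $F_1$ and $a_2$ from the control distribution $F_2$. The means are $\mu_1$ and $\mu_2$. The looks take place after $t_1<\dots<t_K=n$ blocks, and $t_0=0$.

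Let $T_k$ be Welch's statistic at look $k$. The classical test is
$$\varphi_n=\mathbb I\{T_k\ge c_k\text{ for some }k\}.$$
Its critical values spend a prescribed part of $\alpha$ at each look under the *canonical distribution*. This is the law of $\{W(t_k)/t_k^{1/2}\}_{k\le K}$ for a standard Brownian motion $W$.

A *monitoring rule* is a sequence $B_1,\dots,B_K$ in which $B_k$ is a function of the first $t_k$ blocks and of random numbers independent of the data. We call the rule *canonical* if the statistics $Z_k=B_k/t_k^{1/2}$ have exactly the canonical distribution. For discrete data this clearly requires randomization.

We summarize block $j$ by a score $D_j\in[-1,1]$ that has mean zero under the null hypothesis. Examples are given in Section 4. For independent and identically distributed scores with mean zero and variance $\sigma^2$, put
$$S_t=\sigma^{-1}(D_1+\dots+D_t).$$

The loss $\rho_k=E(B_k-S_{t_k})^2$ of a canonical rule can be read as a number of blocks. Tilt each block by $\exp(\theta D_j/\sigma)$. The derivative of $E(Z_k)$ at $\theta=0$ is then
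$$E(Z_kS_{t_k})=(t_k-\rho_k/2)/t_k^{1/2}\approx(t_k-\rho_k)^{1/2},$$
which is the drift of the standardized sum of $t_k-\rho_k$ blocks.

## 3 The proposed monitoring rule

Fix $L\ge\max(2,\log n)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define $\widehat\sigma_0=1$ and
$$\widehat\sigma_t^2=\max\Big\{(2L)^{-2},\ t^{-1}\sum_{j\le t}D_j^2\Big\}.$$
The proposed rule is the stage-wise rule of Section 3.1 if $K\le n^{1/3}$, and the reservoir rule of Section 3.2 otherwise.

### 3.1 Few looks

For $0\le u\le1$, let
$$J(u)=\min\{\phi(\Phi^{-1}(u)),\,Lu,\,L(1-u)\},\qquad G_x(u)=u-xJ(u).$$
The function $J$ is concave and $L$-Lipschitz. Hence $G_x$ is an increasing bijection of $[0,1]$ when $|x|\le1/(2L)$. For $t_{k-1}<j\le t_k$, put
$$x_j=\frac{D_j}{\widehat\sigma_{j-1}v_j^{1/2}},\qquad v_j=h+t_k-j+1,\qquad h=16L^4 .$$
At look $k$, draw $\zeta_k$ from the distribution function
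$$G_{x_{t_k}}\circ\dots\circ G_{x_{t_{k-1}+1}}\circ\Phi, \tag{1}$$
and set $B_k=B_{k-1}+(t_k-t_{k-1})^{1/2}\zeta_k$, with $B_0=0$.

At a fixed argument, recursion (1) is essentially the betting strategy of Martinez-Taboada and Ramdas (2026). We use it at all arguments simultaneously. Each stage incurs a separate loss, so a different idea is needed when there are many looks.

### 3.2 Many looks

The second rule carries a latent variable, the *reservoir*, from one round to the next. Consider the map
$$(U,g)\mapsto(\zeta,U^+)=\Big(\frac{U+g}{2},\ \frac{U-3g}{2}\Big), \tag{2}$$
where $g\sim N(0,1)$ is independent of $U$. It has two properties.

* If $U\sim N(0,3)$, then $\zeta\sim N(0,1)$ and $U^+\sim N(0,3)$ are independent.
* If $U\sim N(m,1)$, then $U^+$ given $\zeta$ is $N(m-\zeta,2)$.

We let the scores move the conditional mean of $U$ while its unconditional law stays $N(0,3)$. The first property gives exactness. The second ensures that whatever is not released as $\zeta$ remains in the reservoir.

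Let $N=\lceil n^{1/3}\rceil$ and $\lambda=\min(1/2,L^A/N)$, where $A$ is a sufficiently large absolute constant. The state of the rule is a probability density $f$, initially that of $N(0,3)$. Put $\tau_0=N$. Round $k=1,\dots,\lfloor n/N\rfloor-2$ starts at time $\tau_{k-1}$ and has three parts.

*Planning.* Put $\widehat\sigma=\widehat\sigma_{\tau_{k-1}}$ and
$$d_{k-1}=\frac{\tau_{k-1}}N-k,\qquad N_k=N(1-\lambda d_{k-1}),\qquad r=\frac{\tau_{k-1}^{-1}\sum_{j\le\tau_{k-1}}D_j^3}{\widehat\sigma^3N_k^{1/2}} .$$

*Updating.* For $j=\tau_{k-1}+1,\tau_{k-1}+2,\dots$, let $m$ and $s^2$ be the mean and variance of the current $f$. With $\bar x$ denoting $x$ clipped to $[-3L,3L]$, define
$$\chi(x)=\bar x+\frac{r\bar x^2}{3s^2},\qquad \psi(x)=\frac{\chi(x)-\int\chi f}{\int(y-m)\chi(y)f(y)\,dy}.$$
As a safeguard, set $\psi=0$ unless $\chi$ is strictly increasing on $[-3L,3L]$ and $\sup|\psi|\le\widehat\sigma N_k^{1/2}/2$. Then observe $D_j$ and update
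$$f\leftarrow f\,(1+\xi_j\psi),\qquad \xi_j=\frac{D_j}{\widehat\sigma N_k^{1/2}} . \tag{3}$$
The round ends at the first $j$, denoted by $\tau_k$, at which the updated variance is at most 1 or the deadline $j=(k+2)N$ is reached. In particular, $d_k\le1$.

*Release.* Draw $U$ from $f$, apply (2), and retain only $\zeta_k=\zeta$. Replace $f$ by the conditional density of $U^+$ given $\zeta_k$, namely
$$f^+(x)\propto f\Big(\frac{x+3\zeta_k}{2}\Big)\,\phi\Big(\frac{\zeta_k-x}{2}\Big). \tag{4}$$

Finally, let $B(t)$ be an independent Brownian motion on $[0,3N]$. On $[(k+2)N,(k+3)N]$, continue it by an independent Brownian bridge with total increment $N^{1/2}\zeta_k$. The deadlines ensure that $B(t)$ is known at time $t$. We set $B_k=B(t_k)$.

Updates of the form (3) are familiar from stochastic localization (Eldan, 2013; Chen and Eldan, 2022). The rate obtained here rests on combining them with (2) and with three adjustments:

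* The quadratic term in $\chi$ cancels the effect of skewness on the shape of $f$.
* The random end of a round absorbs the fluctuations of the variance.
* The planned lengths $N_k$ slowly steer the rounds back to schedule.

### 3.3 Main results

The first result needs neither independence nor identical distributions.

**Theorem 1.** *Let $D_j\in[-1,1]$, and let $n$ and the looks be arbitrary.*

*(i) If $E(D_j\mid D_1,\dots,D_{j-1})=0$ for all $j$, then both rules are canonical.*

*(ii) If these conditional means are all nonpositive, then $E\{V(Z_1,\dots,Z_K)\}$ is at most its canonical value for every bounded, coordinatewise nondecreasing $V$. If they are all nonnegative, the reverse inequality holds.*

The next result bounds the cost of exactness.

**Theorem 2.** *Let the scores $D_j\in[-1,1]$ be independent and identically distributed with mean zero and $\sigma\ge1/L$. There is an absolute constant $C$ such that, for all $n$ and all looks, the proposed rule satisfies*
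$$E\Big\{\max_{k\le K}(B_k-S_{t_k})^2\Big\}\le L^C\min(K,n^{1/3}).$$

For a fixed distribution and large $n$, we may take $L=\log n$. The bound is then optimal up to the logarithmic factor.

**Theorem 3.** *Let the $D_j$ be independent and identically distributed with mean zero, $E|D_1|^3<\infty$ and $E(D_1^3)\ne0$. There are $c>0$ and $q_0$, depending only on this distribution, with the following property. If the looks are equally spaced and $\min(K,n^{1/3})\ge q_0$, then every monitoring rule that is canonical under this distribution satisfies*
$$\max_{k\le K}E(B_k-S_{t_k})^2\ge c\min(K,n^{1/3}).$$

The rule in Theorem 3 may depend on the distribution. The cost is therefore caused by the requirement not to look ahead. With $K=n$, the two theorems give the optimal root mean square error $n^{1/6}$, up to logarithms.

## 4 Application to two-arm trials

Define
$$\varphi_n^*=\mathbb I\{Z_k\ge c_k\text{ for some }k\},$$
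using the classical critical values. Let $\Delta_j$ be the difference of the arm means in block $j$, and let $R_j$ be the range of all observations in that block. For a prespecified $M>0$, the *mean score* is
$$D_j=\Delta_j/\max(M,R_j).$$
The *rank score* is the average of $\mathbb I(X>Y)+\tfrac12\mathbb I(X=Y)-\tfrac12$ over all pairs of a treated observation $X$ and a control observation $Y$ in the block.

**Corollary 1.** *For all sample sizes, allocation ratios and looks, the proposed rule is canonical in each of the following cases:*

*(i) the mean score is used and $F_1=F_2$, where the common distribution is arbitrary and may change from block to block;*

*(ii) the mean score is used, $\mu_1=\mu_2$, and all outcomes lie in an interval of length $M$;*

*(iii) the rank score is used and $\mathrm{pr}(X>Y)+\tfrac12\mathrm{pr}(X=Y)=\tfrac12$.*

*In these cases, $\varphi_n^*$ spends exactly the planned error at every look. In cases (ii) and (iii), it is an unbiased level $\alpha$ test of the corresponding one-sided hypothesis.*

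*For the mean score and arbitrary $F_1,F_2$ with $\mu_1=\mu_2$, the law of $(Z_1,\dots,Z_K)$ is within total variation distance $nE(R_1-M)_+/M$ of the canonical distribution.*

Case (ii) allows unequal variances, skewness and discrete outcomes, and it includes the setting of Li et al. (2026). The last bound does not depend on $K$. It is smaller than every power of $1/n$ for exponential tails with $M=\log^2n$. The same holds for log-normal tails when $M$ is any positive power of $n$.

Next, we compare $\varphi_n^*$ with the classical test. A design is called *fixed* if $K$, the fractions $t_k/n$ and the finite critical values do not depend on $n$.

**Corollary 2.** *Let $F_1,F_2$ be fixed, and let $t_1/n$ be bounded away from zero. Let $L\le n^\delta$ for a sufficiently small absolute $\delta>0$. In (i) and (ii), use the mean score with $M\le L^{1/2}$, assume that the variances are finite and not both zero, and assume that $M\to\infty$ or $R_1\le M$ almost surely.*

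*(i) Suppose that $F_1=F_2$, or that $\mu_1=\mu_2$ and $nE(R_1-M)_+/M\to0$. Then $\max_k|Z_k-T_k|\to0$ in probability and $E|\varphi_n^*-\varphi_n|\to0$. Here $K$ and the critical values may depend on $n$ in any way.*

*(ii) If the design is fixed and $\mu_1>\mu_2$, then $E(\varphi_n^*)\to1$.*

*(iii) Use the rank score with $n$ blocks of sizes $(\nu a_1,\nu a_2)$, where $\nu\to\infty$ and $\nu\le\log n$. Suppose that the design is fixed, the hypothesis of Corollary 1(iii) holds, and the Mann–Whitney statistic has positive asymptotic variance. Then the conclusions of (i) hold with $T_k$ equal to the statistic of Brunner and Munzel (2000).*

*The conclusions of (i) and (iii) also hold under contiguous alternatives.*

The rank score gives an exact and asymptotically efficient solution to the group sequential rank problem that Xu et al. (2024) list as future work.

## 5 Concluding remarks

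The canonical distribution can hold as a finite sample identity in nonparametric models. Since the entire joint law is exact, the result also covers futility boundaries and two-sided designs. The cost is $\min(K,n^{1/3})$ blocks up to logarithmic factors, and for skewed scores this order is necessary.

The results are theoretical. The statistics are randomized and depend on the order of arrival. We have not optimized the powers of $L$ or run simulations, and we make no claim about power at very small sample sizes. Consistency against fixed alternatives is proved only for the mean score in fixed designs. The exact logarithmic factors and the optimal rate for scores with zero skewness remain open.

## Supplementary material: The proofs

### Proof of Theorem 1

*The stage-wise rule.* At a fixed argument, step $j$ of (1) changes the current value $u$ by $-x_jJ(u)$. This is $-D_j$ times a bounded, nonnegative, predictable factor. In case (i), it follows that $\zeta_k$ is standard normal given everything up to look $k-1$. In case (ii), it is conditionally stochastically smaller, or larger, than a standard normal variable. Replacing $\zeta_K,\dots,\zeta_1$ in turn by independent standard normal variables proves both assertions.

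*The reservoir rule.* The safeguard keeps $f$ a positive probability density. Let $V$ be a bounded function of the complete sequence $(\zeta_k)$.

At any step, consider the following hypothetical continuation. Keep the values already released, draw $U$ from the current $f$, and generate the remaining values by iterating (2) without using further data. Let $u(x)$ be the expected value of $V$ in this continuation when $U=x$, and put $P=\int uf$.

Initially, $P$ is the expectation of $V$ at independent standard normal variables. After the last release, $P=V$. A release leaves $P$ unchanged in conditional expectation, because (4) is a conditional density. An update changes $P$ by $\xi_j\int u\psi f$. The number of steps is bounded.

In case (i), $P$ is therefore a martingale, and the $\zeta_k$ are independent standard normal variables. Hence $B$ is a Brownian motion.

If $V$ is nondecreasing, so is $u$, because both components of (2) increase with $U$. Since $\psi$ is nondecreasing and $\int\psi f=0$, we have $\int u\psi f\ge0$. Thus $P$ is a supermartingale or a submartingale in case (ii). Conditioning on the initial segment and the bridges completes the proof. $\square$

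In case (i), the same argument applies to a function of the reservoir of round $k$, up to the end of that round. It also applies to the reservoir left after the last release. For $U\sim N(0,3)$, we have $E\exp(U^2/8)=2$ and $E(U^4)=27$. The maximal inequality and Jensen's inequality give
$$\mathrm{pr}\Big(\int e^{x^2/8}f>2n^{10}\text{ at some time in round }k\Big)\le n^{-10},\qquad E(m^4)\le27, \tag{S1}$$
where $m$ is the mean of $f$ just before or just after any given release.

### Proof of Theorem 2

We write $a\preceq b$ if $|a|\le L^Cb$ for an absolute constant $C$ that does not depend on $A$. By Theorem 1 and Doob's inequality, the quantity to be bounded is at most $16n$. We may therefore assume that $n\ge L^{C'}$ for an arbitrarily large absolute constant $C'$, chosen after $A$. In particular, $n$ and $L$ are large and $\lambda=L^A/N$.

#### Part 1: the stage-wise rule

The errors of the successive stages are martingale differences. By Doob's inequality, it suffices to show that each has second moment $\preceq1$.

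Fix a stage of length $\ell$ and number its scores $1,\dots,\ell$, so that $v_j=h+\ell-j+1$. Let $u_j$ be the variance estimate used for $D_j$, divided by $\sigma^2$. It is based on at least $j-1$ scores, and $(2L)^{-2}\le u_j\le L^2$. The floor in its definition acts only when the raw estimate is below $\sigma^2/4$. Chebyshev's inequality gives
$$0\le E(u_j)-1\preceq1/j,\qquad E(u_j-1)^2\preceq1/j.$$
Since $1/u=1-(u-1)+(u-1)^2/u$, we obtain
$$E(\log u_j)\le L^C/j,\qquad E(1/u_j)\le1+L^C/j. \tag{S2}$$

Define
$$H_x=\Phi^{-1}\circ G_x^{-1}\circ\Phi,\qquad \omega=-J'\circ\Phi,\qquad p=(J\circ\Phi)/\phi .$$
For a standard normal $z$, the variable $H_x(z)$ has density $\phi(1+x\omega)$. The bound $\phi(z)/\Phi(-|z|)\le1+|z|$ gives
$$1\ge p(z)\ge\min\{1,L/(1+|z|)\}.$$
Moreover, $\omega$ is odd, $|\omega|\le L$, and $\omega(z)=z$ for $|z|<L-1$. Hence $E\log p(z)\ge-1/n$ and $\int\omega^2\phi\le1+1/n$.

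With $y=H_x(z)$, we have
$$\log H_x'(z)=(y^2-z^2)/2-\log\{1+x\omega(y)\},\qquad E(y^2)=1.$$
The inequality $(1+a)\log(1+a)\le a+a^2/2-a^3/6+a^4/3$ now yields
$$E\log H'_x(z)=-\int(1+x\omega)\log(1+x\omega)\,\phi\ \ge-\frac{x^2}{2}\Big(1+\frac1n\Big)-L^4x^4 . \tag{S3}$$

We may represent the output as $\zeta=H_{x_1}\circ\dots\circ H_{x_\ell}(z)$, with $z$ independent of the data. By the martingale argument of Theorem 1, every partial composition $H_{x_{i+1}}\circ\dots\circ H_{x_j}(z)$ is standard normal given the data up to score $i$.

Put $Q=H_{x_1}\circ\dots\circ H_{x_{j-1}}$. Conditioning on the data up to score $j$ and integrating by parts, we find
$$E(\zeta D_j/\sigma)=E\Big\{\frac{D_j}{\sigma}\int Q\,(1+x_j\omega)\phi\Big\}=v_j^{-1/2}E\{u_j^{-1/2}p(z)Q'(z)\}.$$
Apply Jensen's inequality in the form $E(Y)\ge\exp\{E(\log Y)\}$, and expand $\log Q'$ by the chain rule. By (S2) and (S3),
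$$E(\zeta D_j/\sigma)\ge v_j^{-1/2}\exp\Big\{-\frac12\sum_{i<j}\frac1{v_i}-L^C\Big(\frac1j+\frac1{v_j}\Big)\Big\}\ge\frac{1-L^C(1/j+1/v_j)}{(\ell+h)^{1/2}} .$$
Here we used $\sum_{i<j}\{(iv_i)^{-1}+v_i^{-2}\}\preceq1/v_j$ and $\sum_{i<j}v_i^{-1}\le\log(v_1/v_j)$.

Summing over $j$ and using $E(\zeta^2)=1$ gives
$$E\Big(\ell^{1/2}\zeta-\sum_{j\le\ell}D_j/\sigma\Big)^2\le2\ell-2\Big(\frac{\ell}{\ell+h}\Big)^{1/2}(\ell-L^C)\preceq1 .$$
This proves the bound $L^CK$.

#### Part 2: the reservoir rule

Let $I=(-3L,3L)$, and let $\phi_{m,s^2}$ be the $N(m,s^2)$ density. Define
$$\Theta(f)=\sup_I|(\log f)'''|,$$
with $\Theta(f)=\infty$ if the derivative does not exist.

Call $f$ *light* if $\int e^{x^2/8}f\le2n^{10}$. Since $L\ge\log n$, a light density satisfies
$$|m|\le L,\qquad\int_{I^c}(1+x^4)f\le n^{-5}. \tag{S4}$$
Call $f$ *regular* if it is light, $1/2\le s^2\le3$ and $\Theta(f)\le N^{-1/2}$. We first establish three deterministic lemmas.

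**Lemma 1.** *If $f$ is regular, then $\log(f/\phi_{m,s^2})\preceq\Theta(f)+1/N$ on $I$.*

*Proof.* Put $\varepsilon=\Theta(f)+1/N$. By Taylor's theorem, there is a quadratic polynomial $Q$ with $\log f-Q\preceq\varepsilon$ on $I$.

By Chebyshev's inequality, $f\ge1/9$ at some point of $[m-3,m+3]$. Likewise, $f\le0.003$ at some point of each of $[m-20,m-10]$ and $[m+10,m+20]$. Therefore $e^Q=b\,\phi_{m_0,s_0^2}$ for some $b>0$, where $|m_0-m|\le20$ and $s_0$ is bounded by an absolute constant.

This normal density satisfies the tail bound in (S4). Integrating $1$, $x$ and $x^2$ over $I$ shows that $b-1$, $m_0-m$ and $s_0^2-s^2$ are all $\preceq\varepsilon$. The assertion follows because $s^2\ge1/2$. $\square$

An update in round $k$ is called *regular* if the current $f$ is regular and $|d_{k-1}|\le1$. This is a predictable condition. A round with $|d_{k-1}|\le1$ contains at most $3N$ updates.

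**Lemma 2.** *In a regular update, the safeguard is inactive and $\xi_j\preceq N^{-1/2}$. The mean changes by $\xi_j$. The variance changes by $\gamma_j\xi_j-\xi_j^2$, where $\gamma_j\preceq N^{-1/2}$ is predictable. Uniformly on $I$, the function $(\log f)'''$ changes by*
$$2s^{-6}(\xi_j^3-r\xi_j^2)$$
*plus a remainder $\preceq N^{-2}$.*

*Proof.* We have $N/2\le N_k\le3N/2$, so $\xi_j$ and $r$ are $\preceq N^{-1/2}$. By (S4), the denominator of $\psi$ differs from $s^2$ by a term $\preceq N^{-1/2}$. Hence $\sup|\psi|\preceq1$, and on $I$,
$$\psi(x)-\frac{x-m}{s^2}\preceq N^{-1/2},\qquad\psi'-s^{-2}\preceq N^{-1/2},\qquad\psi''-\frac{2r}{3s^4}\preceq N^{-1}.$$
In particular, the safeguard is inactive.

Since $\int\psi f=0$ and $\int x\psi f=1$, the mean and variance change as stated, with $\gamma_j=\int(x-m)^2\psi f$. By Lemma 1 and (S4), the third central moment of $f$ is $\preceq N^{-1/2}$. This gives the bound on $\gamma_j$.

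Finally, $\psi'''=0$ on $I$, so
$$\{\log(1+\xi_j\psi)\}'''=\frac{2\xi_j^3\psi'^3}{(1+\xi_j\psi)^3}-\frac{3\xi_j^2\psi'\psi''}{(1+\xi_j\psi)^2}.$$
Substituting the estimates above proves the last assertion. $\square$

**Lemma 3.** *Suppose that, before a release, $f$ is regular, $\Theta(f)\preceq1/N$ and $s^2-1\preceq1/N$. If $|\zeta_k|\le L$ and $f^+$ is light, then the mean $m^+$ and variance $(s^+)^2$ of $f^+$ satisfy*
$$m^++\zeta_k-m\preceq1/N,\qquad(s^+)^2-2\preceq1/N.$$
*Moreover, $\Theta(f^+)\le\Theta(f)/8$.*

*Proof.* The map $x\mapsto(x+3\zeta_k)/2$ sends $I$ into $I$. Thus (4) gives the bound on $\Theta(f^+)$.

By Lemma 1, $\log(f/\phi_{m,1})\preceq1/N$ on $I$. Completing the square in (4) shows that $\log(f^+/\phi_{m-\zeta_k,2})$ is constant on $I$, up to a term $\preceq1/N$. Both densities satisfy the tail bound in (S4), since $f^+$ is light and $|m-\zeta_k|\le2L$. Integrating $1$, $x$ and $x^2$ completes the proof. $\square$

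*Step 1: a likely event.* For a regular update $j$ in round $k$, let $E_{j-1}$ denote conditional expectation just before the update. Define
$$\begin{aligned}
\eta_{1j}&=\gamma_j\xi_j,\\
\eta_{2j}&=2s^{-6}\{\xi_j^3-r\xi_j^2-E_{j-1}(\xi_j^3-r\xi_j^2)\},\\
\eta_{3j}&=\frac{\widehat\sigma^2N_k}{\sigma^2N}\{\gamma_j\xi_j-\xi_j^2+E_{j-1}(\xi_j^2)\}.
\end{aligned}$$
Set these variables to zero for all other updates. They are martingale differences, of sizes $\preceq N^{-1}$, $\preceq N^{-3/2}$ and $\preceq N^{-1}$, respectively.

We use (S1), normal tail bounds, and the Azuma–Hoeffding inequality at the level $2e^{-L^2/2}$. A union bound gives an event $\mathcal G$ of probability at least $1-n^{-8}$ on which the following statements hold.

(a) Every density $f$ that occurs is light, and $|\zeta_k|\le L$ for all $k$.

(b) For every $t\le n$, the second and third empirical moments of $D_1,\dots,D_t$ are within $Lt^{-1/2}$ of their expectations.

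(c) Within every round, the partial sums of $\eta_{1j}$ are $\preceq N^{-1/2}$, and those of $\eta_{2j}$ are $\preceq N^{-1}$. In addition, for every $k$,
$$\sum_{i\le k}(1-\lambda)^{k-i}\sum_{j\text{ in round }i}\eta_{3j}\preceq(\lambda N)^{-1/2}.$$

(d) All increments of $S$ and $B$ between integer times at most $3N$ apart are $\preceq N^{1/2}$.

*Step 2: the rounds stay on schedule.* We show by induction that, on $\mathcal G$, every round $k$ starts with
$$|d_{k-1}|\le1/2,\qquad\Theta(f)\le L^{C_1}/N,\qquad|s^2-2|\le L^{C_2}/N, \tag{S5}$$
for suitable absolute constants $C_1$ and $C_2$. This is true for $k=1$. Assume it for all rounds up to $k$.

We have $\tau_{k-1}\ge kN/2$. By (b),
$$\widehat\sigma^2/\sigma^2-1\preceq(kN)^{-1/2},\qquad E_{j-1}(\xi_j^3-r\xi_j^2)\preceq N^{-2}. \tag{S6}$$
As long as the updates are regular, Lemma 2, (c) and (S6) show that $\Theta(f)$ increases by at most $L^{C_1}/N$ during the round. This estimate determines $C_1$, and it does not use the values of the constants in (S5).

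By (c), the variance stays below 3. It exceeds 1 before every update and changes by a term $\preceq1/N$ in one update. Consequently, all updates of the round are regular, and $\Theta(f)\le2L^{C_1}/N$ throughout.

Let $b_k$ be the total decrease of the variance during the round. Since $E_{j-1}(\xi_j^2)=\sigma^2/(\widehat\sigma^2N_k)$, Lemma 2 gives
$$\frac{\tau_k-\tau_{k-1}}N=\frac{\widehat\sigma^2}{\sigma^2}(1-\lambda d_{k-1})\,b_k+\sum_{j\text{ in round }k}\eta_{3j}.$$
We always have $b_k\le1+L^C/N$. If the final variance is at most 1, then $b_k-1\preceq1/N$. By (S6), it follows that
$$d_k\le(1-\lambda)d_{k-1}+\sum_{j\text{ in round }k}\eta_{3j}+\varepsilon_k,\qquad\varepsilon_k\preceq(kN)^{-1/2}+N^{-1}, \tag{S7}$$
with equality if the final variance is at most 1. Equality holds in all earlier rounds, since by (S5) they ended before their deadlines.

Iterate (S7) and use (c) together with
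$$\sum_{i\le k}(1-\lambda)^{k-i}\{(iN)^{-1/2}+N^{-1}\}\le3(\lambda N)^{-1/2}+(\lambda N)^{-1}.$$
The right-hand side of (S7) is then $\preceq L^{-A/2}$. Its absolute value is at most $1/2$ when $A$ is large enough.

Thus $d_k<1$, so round $k$ also ends before its deadline. Equality therefore holds in (S7), and $|d_k|\le1/2$. The final variance satisfies $s^2-1\preceq1/N$. Lemma 3 now gives the other two parts of (S5) for round $k+1$, with $C_2$ depending only on $C_1$. This completes the induction.

*Step 3: the accumulated error.* Let $m_k$ and $m_k^+$ be the means before and after release $k$. Put
$$e_k=m_k^++\zeta_k-m_k,\qquad w_j=\frac{\sigma N^{1/2}}{\widehat\sigma N_k^{1/2}}\quad(j\text{ in round }k).$$
On $\mathcal G$, every update moves the mean by exactly $\xi_j$. Hence
$$N^{1/2}\sum_{i\le k}\zeta_i-(S_{\tau_k}-S_N)=\sum_{N<j\le\tau_k}(w_j-1)\frac{D_j}{\sigma}+N^{1/2}\sum_{i\le k}e_i-N^{1/2}m_k^+ . \tag{S8}$$
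We bound the three terms on the right separately.

On $\mathcal G$, we have $|d_{k-1}|\le1$ and $w_j-1\preceq\lambda+(kN)^{-1/2}$ in round $k$. In the first sum, retain only the terms that satisfy these predictable bounds. The result is a martingale that agrees with the sum on $\mathcal G$. By Doob's inequality, its maximum has second moment
$$\preceq n\lambda^2+\sum_{k\le n}k^{-1}\preceq L^{2A}N .$$

For the second sum, (2) gives $U^++\zeta=U-g$. Therefore $e_k$ has conditional mean exactly zero given the history before the release. Let $\mathcal A_k$ be the event that $f$ satisfies the assumptions of Lemma 3 before that release, with the constants obtained in Step 2. Then $\mathcal G\subset\mathcal A_k$.

On $\mathcal A_k$, we have $e_k\preceq1/N$ outside an event of probability at most $2n^{-10}$. By (S1), $E(e_k^4)$ is bounded by an absolute constant. Hence $E(e_k^2\mathbb I_{\mathcal A_k})\preceq N^{-2}$, and Doob's inequality gives
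$$E\max_k\Big(N^{1/2}\sum_{i\le k}e_i\mathbb I_{\mathcal A_i}\Big)^2\preceq N\cdot\frac nN\cdot\frac1{N^2}\le N .$$

The last term of (S8) is $\preceq N^{1/2}$ on $\mathcal G$, by (S4).

For $(k+2)N\le t\le(k+3)N$, we have $|t-\tau_k|\le3N$. By (d), $B(t)-S_t$ differs from the left-hand side of (S8) by a term $\preceq N^{1/2}$. For $t\le3N$, (d) applies directly.

Finally, $E\max_{t\le n}\{B(t)-S_t\}^4\preceq n^2$, so the contribution of $\mathcal G^c$ is negligible by the Cauchy–Schwarz inequality. We conclude that
$$E\max_{t\le n}\{B(t)-S_t\}^2\preceq L^{2A}N .$$
Since $A$ is an absolute constant, the theorem follows. $\square$

### Proof of Theorem 3

Let $q=\lfloor\min(K,n^{1/3})\rfloor$. Retain every $\lfloor K/q\rfloor$th look, up to a total of $q$ looks, and renumber them. Their common spacing satisfies $\ell\ge n/(2q)\ge q^2/2$. Define
$$Y_k=S_{k\ell}-B_k,\qquad\xi_k=\frac{S_{k\ell}-S_{(k-1)\ell}}{\ell^{1/2}},\qquad\zeta_k=\frac{B_k-B_{k-1}}{\ell^{1/2}}.$$
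Put $\rho=\max_kE(Y_k^2)$. Then $E(Y_k)=0$ and $E(\xi_k-\zeta_k)^2\le4\rho/\ell$.

Let $g_k=\cos\zeta_k-E(\cos\zeta_k)$. We compute $E(Y_qg_k)$ by splitting $Y_q$ into the contributions before, during and after stage $k$.

The rule does not look ahead, so $\xi_k$ is independent of $Y_{k-1}$. Therefore
$$|E(Y_{k-1}g_k)|=|E\{Y_{k-1}(\cos\zeta_k-\cos\xi_k)\}|\le2\rho\,\ell^{-1/2}.$$

Next, expand $\sin\xi_k$ about $\zeta_k$ and use $E(\sin\zeta_k)=0$. This gives
$$|E\{(Y_k-Y_{k-1})g_k\}-\ell^{1/2}E(\sin\xi_k)|\le2\rho\,\ell^{-1/2}.$$

The later increments of $S$ are independent of $g_k$ because the rule does not look ahead. The later increments of $B$ are independent of $g_k$ because the rule is canonical. Hence
$$E\{(Y_q-Y_k)g_k\}=0 .$$

Let $\kappa=E(D_1^3)/\sigma^3$. The third-order expansion of the characteristic function gives
$$\ell^{1/2}E(\sin\xi_1)\to-\frac{\kappa}{6e^{1/2}}\qquad(\ell\to\infty).$$
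The $g_k$ are independent, with mean zero and variance at most 1. For $q$ large enough, the Cauchy–Schwarz inequality therefore yields
$$(\rho q)^{1/2}\ge\Big|E\Big(Y_q\sum_{k\le q}g_k\Big)\Big|\ge q\Big(\frac{|\kappa|}{20}-\frac{6\rho}{q}\Big).$$
Thus $(\rho/q)^{1/2}+6\rho/q\ge|\kappa|/20$, which bounds $\rho/q$ away from zero. $\square$

### Proof of Corollary 1

Since $|\Delta_j|\le R_j$, the mean score lies in $[-1,1]$.

In case (i), condition on the unordered observations of the block. This fixes $R_j$ and leaves $\Delta_j$ with mean zero. In case (ii), $D_j=\Delta_j/M$. In case (iii), the rank score is unbiased for $\mathrm{pr}(X>Y)+\frac12\mathrm{pr}(X=Y)-\frac12$. Theorem 1 gives the assertions about these three cases.

For the last assertion, $\mu=E(D_1)$ satisfies $|\mu|\le E(R_1-M)_+/M$. Replace each $D_j$ independently by $-\mathrm{sign}(\mu)$ with probability $|\mu|/(1+|\mu|)$. The resulting scores $D_j'$ have mean zero, so they give a canonical rule. They all agree with the original scores with probability at least $1-n|\mu|$. $\square$

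### Proof of Corollary 2

(i) Since $n|\mu|\to0$, we may use the scores $D_j'$ from the preceding proof. The variable $MD_1'-\Delta_1$ has mean zero, and
$$E(MD_1'-\Delta_1)^2\le2E\{\Delta_1^2\,\mathbb I(R_1>M)\}+8M^2|\mu|\to0 .$$
In particular, the standard deviation of $D_1'$ is eventually at least $1/L$. Theorem 2 and Doob's inequality give
$$\max_k\Big|B_k-\mathrm{var}(\Delta_1)^{-1/2}\sum_{j\le t_k}\Delta_j\Big|=o_p(n^{1/2}).$$
The sample variances in $T_k$ are consistent uniformly in $k$, by the strong law of large numbers. Hence $\max_k|Z_k-T_k|\to0$ in probability.

If this maximum is at most $\varepsilon$, the two tests can differ only when
$$\Big|\max_k(B_k-c_kt_k^{1/2})\Big|\le\varepsilon n^{1/2}.$$
The maximum in this display is the sum of $B_1\sim N(0,t_1)$ and an independent variable. The event therefore has probability at most $\varepsilon(n/t_1)^{1/2}$, which proves (i).

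(ii) For large $n$, the stage-wise rule is used. In the notation of Part 1 of the proof of Theorem 2, let $\Psi(z)=\int_0^zdy/p(y)$. This function is increasing and equals the identity on $[-L+1,L-1]$. Implicit differentiation gives
$$\frac{\partial}{\partial x}\Psi\{H_x(z)\}=\frac1{1+x\omega\{H_x(z)\}}.$$
Hence $\Psi\{H_x(z)\}\ge\Psi(z)+x-Lx^2$, and
$$\Psi(Z_1)\ge\Psi(z)+\sum_{j\le t_1}x_j-L\sum_{j\le t_1}x_j^2 .$$
We have $\sum x_j^2\le4L^3$ and $ME(D_1)\to\mu_1-\mu_2>0$. The conditional means of the $x_j$ therefore add up to at least a constant times $(n/L)^{1/2}$, while the martingale part is $O_p(L^{3/2})$. For small $\delta$, this shows that $Z_1\to\infty$ in probability.

(iii) By Hoeffding's decomposition, $D_j$ is the sum of its linear projection and an orthogonal remainder. The variance of the projection is a positive constant times $1/\nu$, and that of the remainder is $O(\nu^{-2})$. Thus Theorem 2 applies for large $n$.

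It follows that $Z_k$ differs by $o_p(1)$ from the standardized sum of the linear terms over all patients observed by look $k$. The same is true of the Brunner–Munzel statistic, which is the centred Mann–Whitney statistic divided by a consistent standard error (Brunner and Munzel, 2000). The argument in (i) then applies.

Finally, convergence to zero in probability is preserved under contiguous alternatives. $\square$
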